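# A Functional-Space Proof that Feature Learning Improves the Scaling Exponent of Partially-Trained Three-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

To explain why the loss of a neural network decays as a power of the training time, many studies replace the network by a fixed kernel, which learns a target of source exponent $\beta$ at the rate $t^{-\beta}$. Bordelon, Atanasov and Pehlevan predicted from a linear model that feature learning raises the exponent to $2\beta/(1+\beta)$ when $\beta<1$. In this work, we prove this law for a nonlinear three-layer network whose first layer consists of fixed threshold or multiresolution features. Treating the neurons as functions, we first show that gradient flow on the population loss converges globally. We then obtain matching upper and lower bounds in two regimes. For the leaky ReLU, the law holds on sufficiently hard targets at every width and initialization scale. For smooth activations with slope bounded away from zero, it holds for every $\beta\in(0,1)$ at finite width and large enough output scale, and we determine the crossover from the kernel rate. Finally, we show that the law is not universal: it fails for two-layer ReLU networks, where feature learning lowers the exponent.

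## 1 Introduction

The loss of a neural network (NN) often follows a power law in the training time (Kaplan et al., 2020). In the neural tangent kernel (NTK) regime (Jacot et al., 2018), the reason is spectral. If the target has energy of order $\lambda^\beta$ in the kernel's eigenspaces with eigenvalues below $\lambda$, then gradient flow (GF) on the population loss gives $\mathcal L_t\asymp t^{-\beta}$. A target with $\beta<1$ is called *hard*, since it lies outside the reproducing kernel Hilbert space (RKHS).

Bordelon et al. (2025) asked whether feature learning changes this exponent. For hard targets they predicted

$$\mathcal L_t\asymp t^{-\chi},\qquad \chi=\frac{2\beta}{1+\beta},\tag{1}$$

with a kernel whose norm grows like $t^{1-\chi}$. For small $\beta$, the exponent nearly doubles. They derived (1) by dynamical mean-field theory in a model that is linear in its input features, and supported it by experiments on nonlinear NNs. To our knowledge, (1) has not been proved for a nonlinear NN.

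In this work, we study the question for the partially-trained three-layer (P-3L) NN

$$f(x)=\frac1{m}\sum_{i=1}^{m}a_i\,\sigma(h_i(x)),\qquad h_i(x)=b_i+\frac1{m_1^{\alpha}}\sum_{j=1}^{m_1}W_{ij}\,\sigma_1(z_j,x),\tag{2}$$

where $a$ and $W$ are trained and the $z_j$ are random and fixed. Chen, Vanden-Eijnden and Bruna (2026) analyzed this model by representing each neuron by its function $h_i$. The tangent kernel of $W$ is then the entrywise product of a fixed kernel $\mathcal G$ and a time-varying kernel $\mathcal Q_t$. They observed that, on a finite training set, a lower bound on the *diagonal* of $\mathcal Q_t$ is enough for convergence.

Their rate is proportional to the smallest eigenvalue of the Gram matrix, which vanishes in the population limit. We find a version of their observation that survives this limit and sharpen it until it yields (1).

### 1.1 Related works

**Scaling laws with a fixed kernel.** Power laws for kernel and random-feature models are well understood (Velikanov and Yarotsky, 2021; Bahri et al., 2024; Paquette et al., 2024). These analyses rely on the dynamics being linear.

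**Scaling laws with feature learning.** Ren et al. (2025) and Ben Arous et al. (2025) prove power laws for two-layer NNs with Gaussian inputs, when the target is a sum of ridge functions in orthogonal directions. Ding et al. (2025) treat quadratically parameterized linear regression. Defilippis et al. (2025) study regularized minimizers of diagonal and quadratic networks. In contrast, we assume only that the target is bounded and has a given spectral decay, and we never solve the dynamics.

**Convergence rate of the population loss.** The global result of Chizat and Bach (2018) for mean-field NNs assumes that the flow converges and gives no rate. Chizat et al. (2026) obtain polynomial rates for two-layer ReLU NNs and an infinite-dimensional class of targets, starting near the target. The rates of Chen et al. (2022, 2026) concern finitely many samples. Our convergence theorem is global and concerns the population loss.

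**Origins of the tools.** Testing the gradient against a direction shared by all neurons appears in Brutzkus et al. (2018) for linearly separable classification. The conservation law for homogeneous activations is in Du et al. (2018). Our lower bounds follow Wojtowytsch and E (2020), who combine slow growth of the parameters with hardness of approximation. The commutator estimate in Section 5 is of the type used by Constantin et al. (1994) for the Euler equations. Assumption 2 is a form of the contraction property of Dirichlet forms.

### 1.2 Our contributions

- We prove that the population loss of the P-3L NN tends to zero for every bounded target, with a polynomial rate under a source condition.
- We prove (1), including the predicted growth of the kernel, in two regimes. For smooth activations, the main step is an approximate conservation law between the output weights and the high-frequency part of the neurons.
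- We show that (1) fails for two-layer ReLU NNs, for every $\beta\in(0,1)$.

| Result | Statement | Activation | Width $m$ | Target |
|---|---|---|---|---|
| Global convergence | Theorem 6 | slope in $[\kappa,1]$ | any, including $\infty$ | bounded |
| Exponent at most $\chi$ | Corollary 8 | slope in $[\kappa,1]$ | any, including $\infty$ | $0<\beta<1$ |
| Exponent $\chi$, any scale | Theorem 9 | leaky ReLU | any, including $\infty$ | $\beta<\kappa/(\kappa+\mathtt C)$ |
| Exponent $\chi$, large output scale | Theorem 11 | smooth, slope in $[\kappa,1]$ | finite | $0<\beta<1$ |

*Table 1: Results for the P-3L NN. The constant $\mathtt C$ is from Assumption 2.*

## 2 Problem setup

Let $\nu$ be a probability measure on the input space $\mathcal X$, and let the target satisfy $|f^*|\le1$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$. The first layer defines the kernel $\mathcal G(x,x')=\mathbb E_z[\sigma_1(z,x)\sigma_1(z,x')]$, with RKHS $\mathcal H$. Its integral operator, also written $\mathcal G$, has eigenpairs $(\lambda_j,\varphi_j)$ and satisfies $\langle\mathcal Gw,\psi\rangle_{\mathcal H}=\langle w,\psi\rangle$.

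We take $\alpha>1/2$ and $m_1\to\infty$. In this limit, each neuron starts at the constant function $h_0=b$ and moves in $\mathcal H$ (Chen et al., 2026). We define our model by their limiting equations, with the training sample replaced by $\nu$:

$$f_t=\mathbb E[a_t\sigma(h_t)],\quad r_t=f_t-f^*,\quad \dot a_t=-\langle r_t,\sigma(h_t)\rangle,\quad \dot h_t=-a_t\,\mathcal G\big(r_t\,\sigma'(h_t)\big).\tag{3}$$

Here $\mathbb E$ averages over a probability space of neurons. A uniform space of $m$ points gives width $m$, and a general space gives the mean-field model. The loss is $\mathcal L_t=\frac12\|r_t\|^2$.

**Assumption 1.** *$\sigma$ is continuous, and it is $C^1$ away from $0$ with $0<\kappa\le\sigma'\le1$. The initial values $(a_0,b)$ are bounded, with $\mathbb Ea_0^2>0$ and $\mathbb E[a_0\sigma(b)]=0$.*

The last condition says that $f_0=0$. It holds if the neurons come in pairs $(\pm a_0,b)$. At a kink, $\sigma'(h_t)$ stands for a measurable choice of values in $[\kappa,1]$. A *solution* consists of paths that are locally Lipschitz in $t$, uniformly over neurons, and satisfy (3) for almost every $t$. Our results hold for every solution.

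**Assumption 2.** *$\mathcal G(x,x)\le1$, and $\mathcal H$ is separable, contains the constants, and embeds injectively and densely in $L^2(\nu)$. There is $\mathtt C\ge1$ such that, whenever $u_1,u_2\in\mathcal H$ and*

$$|w(x)|\le\sum_{k=1}^2|u_k(x)|,\qquad |w(x)-w(x')|\le\sum_{k=1}^2|u_k(x)-u_k(x')|\quad\text{for all }x,x',$$

*we have $w\in\mathcal H$ and $\|w\|_{\mathcal H}\le\mathtt C(\|u_1\|_{\mathcal H}+\|u_2\|_{\mathcal H})$.*

**Example 1 (threshold units).** Let $\nu$ be uniform on the circle, $\tilde x=(\cos x,\sin x,1)$, and $\sigma_1(z,x)=\mathbf 1\{z\cdot\tilde x>0\}$ with $z\sim\mathcal N(0,I_3)$.

**Example 2 (multiresolution features).** Let $\nu$ be uniform on $[0,1)^d$, for any $d$, and let $\gamma>1$. A unit picks a level $l\ge0$ with probability proportional to $2^{-dl(\gamma-1)}$ and gives independent random signs to the dyadic cubes of that level. It outputs the sign of the cube containing $x$.

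Appendix B verifies Assumption 2 for both examples, with $\mathtt C=1$ in Example 2.

**Assumption 3 (hard target).** *For some $\beta\in(0,1)$, $c_*>0$ and $C_*\ge1$,*

$$c_*\lambda^\beta\le\sum_{j:\,\lambda_j\le\lambda}\langle f^*,\varphi_j\rangle^2\le C_*\lambda^\beta\qquad\text{for all }\lambda\in(0,1].$$

The tangent kernel of (3) at $t=0$ is a constant plus $\mathbb E[a_0^2\sigma'(b)^2]\,\mathcal G$. In both examples the constants form an eigenspace of $\mathcal G$, so freezing this kernel gives a loss of order $t^{-\beta}$.

### 2.1 Additional notations

We put $p=(1-\beta)/\beta$, so that $\chi=2/(2+p)$, and

$$\varepsilon_t=\|r_t\|,\qquad s_t=\log(1/\varepsilon_t),\qquad B_t=\varepsilon_t^{-p},\qquad A_t^2=\mathbb Ea_t^2,\qquad u_t=h_t-b.$$

The speeds of the two layers, the total speed and the path length are given by

$$v_a^2=\mathbb E\dot a^2,\qquad v_h^2=\mathbb E\|\dot h\|_{\mathcal H}^2,\qquad v^2=v_a^2+v_h^2,\qquad \ell_t=\int_0^tv.$$

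Thus $|A_t-A_0|\le\ell_t$ and $\mathbb E\|u_t\|_{\mathcal H}^2\le\ell_t^2$. We often drop the subscript $t$. Positive constants $c,C$ depend only on $\nu$, $\mathcal G$, $\sigma$ and $(\beta,c_*,C_*)$. Primed constants may also depend on the target and the solution.

## 3 From the Kernel Diagonal to the Population Loss

We begin with two preliminary facts, proved in Appendices A and C.

**Lemma 1 (Existence and energy).** *Under Assumptions 1 and 2, a solution exists for all time, and every solution satisfies $\dot{\mathcal L}=-v^2$. Hence $\varepsilon_t\le1$, and $v^2=\varepsilon^2\dot s$ while $\varepsilon>0$.*

**Lemma 2 (Cost of approximation).** *Under Assumptions 2 and 3, there is $\bar\eta>0$ such that:*

1. *For $\eta\in(0,1]$, some $g\in\mathcal H$ has $\|g-f^*\|\le\eta$, $\|g\|_\infty\le1$ and $\|g\|_{\mathcal H}\le C\eta^{-p}$.*
2. *For $\eta\in(0,\bar\eta]$, every $g\in\mathcal H$ with $\|g-f^*\|\le\eta$ has $\|g\|_{\mathcal H}\ge c\eta^{-p}$.*

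By (3), $v_h^2$ is the quadratic form at $r$ of the kernel $\mathcal Q_t(x,x')\mathcal G(x,x')$, where

$$\mathcal Q_t(x,x')=\mathbb E[a^2\sigma'(h(x))\sigma'(h(x'))].$$

The next lemma replaces the smallest eigenvalue of $\mathcal G$ by the cost of approximating the current residual. Like the argument of Chen et al. (2026), it uses information about the neurons at only one input at a time.

**Lemma 3 (Diagonal inequality).** *If $\varepsilon>0$, $\psi\in\mathcal H$ and $\|\psi-r\|\le\theta\varepsilon$ with $\theta<\kappa$, then*

$$v_h\,\|\psi\|_{\mathcal H}\ge(\kappa-\theta)A\varepsilon^2.$$

*Proof.* The function $q=\mathbb E[a^2\sigma'(h)]$ takes values in $[\kappa A^2,A^2]$. Therefore

$$v_hA\|\psi\|_{\mathcal H}\ge-\mathbb E\langle\dot h,a\psi\rangle_{\mathcal H}=\langle r,q\psi\rangle\ge(\kappa-\theta)A^2\varepsilon^2.\qquad\blacksquare$$

To apply the lemma, we need the network's own output to be regular. Assumption 2 gives $\|u\|_\infty\le\|u\|_{\mathcal H}$. It also gives, for $u,g\in\mathcal H$ and bounded Lipschitz $\phi$,

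$$\|\sigma(b+u)-\sigma(b)\|_{\mathcal H}\le\mathtt C\|u\|_{\mathcal H},\qquad \|\phi(b+u)g\|_{\mathcal H}\le\mathtt C\big(\|\phi\|_\infty\|g\|_{\mathcal H}+\mathrm{Lip}(\phi)\|g\|_\infty\|u\|_{\mathcal H}\big).\tag{4}$$

**Lemma 4.** *Under Assumptions 1 and 2, $\|f_t\|_{\mathcal H}\le C(1+A_t\ell_t)$.*

*Proof.* Write $f=\mathbb E[a\sigma(b)]+\mathbb E[a(\sigma(h)-\sigma(b))]$. By (4), the second term has $\mathcal H$-norm at most $\mathtt CA\ell$. The first is a constant, of size at most $\|f\|+\mathtt CA\ell\le2+\mathtt CA\ell$. $\blacksquare$

Take $\psi=f-g$ in Lemma 3, where $g\in\mathcal H$ and $\|g-f^*\|\le\kappa\varepsilon/2$. Whenever $A>0$, this gives

$$v\ge\frac{c\,\varepsilon^2}{\ell+(1+\|g\|_{\mathcal H})/A}.\tag{5}$$

**Lemma 5.** *Under Assumptions 1–3, $\varepsilon_t>0$ for all $t$, and whenever $A>0$,*

$$v\ge\frac{c\,\varepsilon^2}{\ell+B/A},\qquad \dot\ell\le C(\ell+B/A)\,\dot s.\tag{6}$$

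*Moreover, there is a constant $\bar\varepsilon\in(0,\bar\eta/2]$ such that $\varepsilon_t\le\bar\varepsilon$ implies*

$$B\le CA\ell,\qquad \dot\ell\le C\ell\,\dot s.\tag{7}$$

*Proof.* We have $f_t\in\mathcal H$, whereas $f^*\notin\mathcal H$ by Lemma 2(2). So $\varepsilon_t>0$. The bounds (6) follow from (5), Lemma 2(1) and $\dot\ell=\varepsilon^2\dot s/v$. Lemmas 2(2) and 4 give $cB\le C(1+A\ell)$, which yields (7) once $B$ is large. $\blacksquare$

**Theorem 6 (Global convergence).** *Under Assumptions 1 and 2, $\mathcal L_t\to0$. If also $f^*\in\mathcal H$ or Assumption 3 holds, then $\mathcal L_t\le C't^{-c'}$ for all $t\ge1$.*

This theorem is proved in Appendix D. It places no condition on the width or on the scale of the initialization. In the other direction, the energy identity limits how fast the loss can fall.

**Lemma 7 (Speed limit).** *Consider any flow with $\dot{\mathcal L}=-\dot\ell^2$. Suppose that $(1+\ell)^2\ge c'\varepsilon^{-\rho}$ whenever $\varepsilon$ is small, for some $\rho>0$. Put $\xi=2/(2+\rho)$. Then $\limsup_{t\to\infty}t^\xi\mathcal L_t>0$. If this limit superior is finite, then $\mathcal L_t\asymp t^{-\xi}$.*

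*Proof.* Suppose $\mathcal L_t\le Mt^{-\xi}$ for large $t$. Cauchy–Schwarz gives $\ell_{2t}-\ell_t\le\sqrt{t\mathcal L_t}$. Summing over dyadic intervals, $(1+\ell_t)^2\le C_\rho Mt^{1-\xi}$ for large $t$. The hypothesis then gives $\mathcal L_t\ge c''M^{-2/\rho}t^{-\xi}$, with $c''$ independent of $M$. This proves the second claim. It also shows that $M$ cannot be arbitrarily small, which is the first. $\blacksquare$

By (7) and $A\le A_0+\ell$, the lemma applies with $\rho=p$.

**Corollary 8.** *Under Assumptions 1–3, $\limsup_{t\to\infty}t^\chi\mathcal L_t>0$.*

If the output weights are frozen, the same argument applies with $\rho=2p$ and bounds the exponent by $\beta$. Any improvement therefore requires both layers to move.

## 4 Neurons with an Exact Conservation Law: Leaky ReLU

To reach error $\varepsilon$, the network needs $\|f\|_{\mathcal H}\gtrsim B$. If the two layers share this cost equally and spend no more than is necessary, then $A^2\asymp B$. Lemma 3 then gives $-\dot{\mathcal L}\gtrsim\varepsilon^4/B$, which integrates to (1).

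For a homogeneous activation, equal sharing follows from a conservation law. What remains is to exclude that the weights grow faster than the target requires.

**Theorem 9 (Scaling law, leaky ReLU).** *Let $\sigma(y)=\max(y,\kappa y)$, and suppose Assumptions 1–3 hold with $\beta<\kappa/(\kappa+\mathtt C)$. Then, at any finite or infinite width,*

$$\mathcal L_t\asymp t^{-\chi}\quad\text{and}\quad A_t^2\asymp t^{1-\chi}\qquad\text{as }t\to\infty.$$

This theorem is proved in Appendix E.

The growth of $A_t^2$ is the growth of the tangent kernel of $W$. Indeed, the quadratic form of $\mathcal Q_t\mathcal G$ at $w$ is $\mathbb E[a^2\|\mathcal G(w\sigma'(h))\|_{\mathcal H}^2]$. This is at most $A^2\|w\|^2$, and at $w=1$ it is at least $\kappa^2A^2/\|1\|_{\mathcal H}^2$.

## 5 Neurons with an Approximate Conservation Law: Smooth Activations

A smooth nonlinear activation has no such conservation law. We recover an approximate one by separating each neuron into a local average and a high-frequency remainder.

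**Assumption 4.** *For each $\delta\in(0,1]$ there is a Markov kernel $P$ on $\mathcal X$ that acts on $\mathcal H$ as a self-adjoint operator with $0\le P\le I$. Writing $Vu(x)=\int(u(x')-u(x))^2P(x,dx')$, we have for all $u\in\mathcal H$*

$$\|Pu\|_{\mathcal H}\le C\delta^{-1}\|u\|,\qquad \|Pu\|_\infty\le C\delta^{-1/2}\|u\|,$$

$$\|Vu\|_\infty\le C\delta\|u\|_{\mathcal H}^2,\qquad \|Vu\|\le C\delta^{3/2}\|u\|_{\mathcal H}^2.$$

This holds in Example 1, and in Example 2 when $\gamma\ge2$ (Appendix B). For a fixed $P$, define

$$Y^2=\mathbb E\langle u,u-Pu\rangle_{\mathcal H},\qquad F=\mathbb E[a\,\sigma'(h)(u-Pu)].$$

Thus $Y\le\ell$ measures the high-frequency part of the neurons, and $F$ is its first-order contribution to the output.

**Lemma 10.** *Suppose Assumptions 1, 2 and 4 hold, $\sigma\in C^2$ has bounded second derivative, and the width is $m<\infty$. Then $\frac12\frac{d}{dt}Y^2=-\langle r,F\rangle$, and*

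$$\|f-Pf-F\|\le C\sqrt m\,\delta^{3/2}A\ell^2,\qquad \|F\|_{\mathcal H}\le CAY+C\sqrt{m\delta}\,A\ell^2.\tag{8}$$

*Moreover, every $g\in\mathcal H$ satisfies*

$$A\,|\langle r,g\rangle|\le Cv\,\big(\|g\|_{\mathcal H}+\sqrt m\,\ell\,\|g\|_\infty\big).\tag{9}$$

The lemma is proved in Appendix F. To see its use, note that (3) gives $\frac12\frac d{dt}A^2=-\langle r,f\rangle$. By (8), the derivatives of $A^2$ and $Y^2$ differ essentially by $2\langle r,Pf\rangle$. By (9), this term is small because $Pf$ has small norm. Hence $A^2-Y^2$ is nearly conserved. The argument does not require the pre-activations to stay near their initial values.

**Theorem 11 (Scaling law, smooth activations).** *Suppose Assumptions 1–4 hold, with any $\beta\in(0,1)$, and $\sigma\in C^2$ has bounded second derivative. There are constants $\hat a,c,C>0$, independent of the width and the initialization, with the following property. If the width is $m$ and $A_0\ge\hat a\,m^{1/(2\beta)}$, then for all $t>0$,*

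$$c\le\frac{\mathcal L_t}{\min\big\{1,\ (A_0^2t)^{-\beta},\ t^{-\chi}\big\}}\le C,\qquad c\le\frac{A_t^2}{A_0^2+B_t}\le C.$$

This theorem is proved in Appendix G. The loss follows the kernel rate until $t\asymp A_0^{2(1+\beta)/(1-\beta)}$. After that it follows (1), with constants that do not depend on $A_0$, and $A_t^2\asymp t^{1-\chi}$. A large output scale therefore delays feature learning but does not prevent it.

## 6 Comparison with Two-Layer Networks

One might expect (1) to depend only on the source exponent relative to the initial NTK. This is false. On the circle, consider the mean-field two-layer NN

$$f(x)=\mathbb E[a\,(z\cdot\tilde x)_+],$$

with $(a,z)$ initialized from $\mathcal N(0,I_4)$ and trained by GF on the population loss. Take the target

$$f^*(x)=(1-2^{-\beta})\sum_{j\ge0}2^{-j\beta}\cos(2^jx).$$

**Proposition 12 (Failure at depth two).** *For every $\beta\in(0,1)$, this target has source exponent $\beta$ both for the kernel of Example 1 and for the initial NTK of the two-layer NN. Nevertheless, every GF of the two-layer NN that satisfies the energy identity has*

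$$\limsup_{t\to\infty}\ t^{2\beta/(2+\beta)}\,\mathcal L_t>0.$$

The proof is in Appendix H. Since

$$\frac{2\beta}{2+\beta}<\beta<\frac{2\beta}{1+\beta},$$

feature learning moves the exponent in opposite directions in the two architectures. This happens for the same target and the same initial spectral decay.

## 7 Conclusions and Limitations

We proved the scaling law (1) for nonlinear P-3L NNs and showed that it depends on the architecture. The proofs extend the diagonal control of the tangent kernel in Chen et al. (2026) from a finite sample to the population loss.

Several cases remain open.

- The slope of $\sigma$ must be bounded below, which excludes ReLU and tanh in the second hidden layer.
- The first layer is fixed and must satisfy Assumption 2, and we do not treat $\alpha=1/2$. In particular, we do not settle (1) for the fully trained deep NNs in the experiments of Bordelon et al. (2025).
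- Theorem 9 covers only part of the range of $\beta$. Theorem 11 covers the whole range, but needs an output scale that grows with the width.
- Our statements concern the time of the flow. Since the kernel grows without bound, they do not imply the same gain in the number of steps of gradient descent.

## Appendix A. Proof of Lemma 1

**Energy identity.** For each neuron and each $x$, the map $t\mapsto h_t(x)$ is locally Lipschitz, so its derivative vanishes almost everywhere on $\{t:h_t(x)=0\}$. Hence $\frac d{dt}\sigma(h_t(x))=\sigma'(h_t(x))\dot h_t(x)$ almost everywhere, whichever value is chosen at the kink. By Fubini's theorem and (3),

$$\dot{\mathcal L}=\mathbb E\big[\dot a\langle r,\sigma(h)\rangle+a\langle r\sigma'(h),\dot h\rangle\big]=-v^2.$$

**Existence.** For smooth $\sigma$ and finitely many neurons, (3) is a locally Lipschitz ODE in a Hilbert space. The energy identity prevents blow-up.

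In general, mollify $\sigma$ and approximate the initial law by finitely supported laws with a common bounded support. The residuals are uniformly bounded in $L^2$, so

$$|\dot a|+\|\dot h\|_{\mathcal H}\le C'(1+|a|+\|h\|_{\mathcal H}).$$

The paths are therefore uniformly bounded and Lipschitz on bounded intervals. Also, $h_t-b$ is the image of a bounded element of $L^2$ under the compact map $\mathcal G:L^2\to\mathcal H$. Thus the paths lie in a compact subset of $C_{\rm loc}([0,\infty);\mathbb R\times\mathcal H)$.

The slopes $\sigma'(h)$ lie in a weak-$*$ compact metrizable subset of $L^\infty(dt\times\nu)$. By the theorems of Prokhorov and Skorokhod, paths and slopes converge almost surely along a subsequence. At finite width, ordinary subsequences suffice.

The residuals then converge in $L^2$, locally uniformly in time. The integral form of (3) is linear in the slopes, so it passes to the limit. The limiting slope lies in $[\kappa,1]$ and equals $\sigma'(h)$ wherever $h$ is not at a kink. $\blacksquare$

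## Appendix B. Verification of the examples

In both examples we check the last bound of Assumption 4 through $\|Vu\|^2\le\|Vu\|_\infty\|Vu\|_{L^1}$. It then suffices to show $\|Vu\|_{L^1}\le C\delta^2\|u\|_{\mathcal H}^2$.

**Example 1.** A unit is the indicator of an arc with a uniform center and an independent half-length $\omega$. The law of $\omega$, restricted to $(0,\pi)$, is nonzero and absolutely continuous. The eigenvalue at frequency $k\ne0$ is $\mathbb E\sin^2(k\omega)/(\pi k)^2$. It is positive, and it is of order $k^{-2}$ by the Riemann–Lebesgue lemma. Hence

$$\|u\|_{\mathcal H}^2\asymp\|u\|^2+\|u'\|^2.$$

A function $w$ as in Assumption 2 is absolutely continuous with $|w'|\le|u_1'|+|u_2'|$, so that assumption holds.

Let $P$ be convolution with the triangular probability density on $[-\delta,\delta]$. Its Fourier multipliers are $(\sin(k\delta/2)/(k\delta/2))^2\in[0,1]$, which gives the operator properties and the first bound of Assumption 4. Cauchy–Schwarz gives the second. The bounds on $V$ follow from

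$$|u(x+y)-u(x)|\le C|y|^{1/2}\|u'\|,\qquad \|u(\cdot+y)-u\|\le|y|\,\|u'\|.$$

**Example 2.** Put $N=2^d$. Let $E_l$ average over the cubes of level $l$, with $E_{-1}=0$, and let $\Delta_l=E_l-E_{l-1}$. Then $\mathcal G$ is proportional to $\sum_lN^{-\gamma l}E_l$. Its eigenvalue $\mu_l$ on the range of $\Delta_l$ is therefore proportional to $N^{-\gamma l}$, and

$$\|u\|_{\mathcal H}^2=\mu_0^{-1}\|u\|^2+\sum_{l\ge0}(\mu_{l+1}^{-1}-\mu_l^{-1})\|u-E_lu\|^2.$$

Here $2\|u-E_lu\|^2$ is the mean of $(u(x)-u(x'))^2$ over pairs in a common cube of level $l$. Minkowski's inequality gives Assumption 2 with $\mathtt C=1$. The function $w$ agrees everywhere with its representative in $\mathcal H$, because the oscillation of both on small cubes tends to zero.

For $\gamma\ge2$, take $P=E_l$, where $l$ is the least level with $N^{-\gamma l/2}\le\delta$. Then

$$\|Pu\|_{\mathcal H}\le\mu_l^{-1/2}\|u\|,\qquad \|Pu\|_\infty\le N^{l/2}\|u\|,\qquad \|Vu\|_{L^1}\le2\mu_l\|u\|_{\mathcal H}^2.$$

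Also $\|u-Pu\|_\infty\le\sum_{j>l}(N^j\mu_j)^{1/2}\|u\|_{\mathcal H}\le C\delta^{1/2}\|u\|_{\mathcal H}$, which bounds $\|Vu\|_\infty$. These estimates give Assumption 4. $\blacksquare$

## Appendix C. Proof of Lemma 2

Let $\Pi_\lambda$ project onto the eigenfunctions with $\lambda_j\le\lambda$.

For part 1, take $\lambda=(\eta^2/C_*)^{1/\beta}$ and $g_0=f^*-\Pi_\lambda f^*$. Then $\|g_0-f^*\|\le\eta$. Grouping the eigenvalues dyadically,

$$\|g_0\|_{\mathcal H}^2\le\sum_{k\ge0}(2^k\lambda)^{-1}C_*(2^{k+1}\lambda)^\beta\le C\lambda^{\beta-1}\le C\eta^{-2p}.$$

Clip $g_0$ to $[-1,1]$. This does not increase the distance to $f^*$, and it increases the norm by a factor of at most $\mathtt C$.

For part 2, take $\lambda=(4\eta^2/c_*)^{1/\beta}$, which is at most $1$ for small $\eta$. Then

$$\lambda^{1/2}\|g\|_{\mathcal H}\ge\|\Pi_\lambda g\|\ge\|\Pi_\lambda f^*\|-\eta\ge\eta.\qquad\blacksquare$$

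## Appendix D. Proof of Theorem 6

We may assume that $\varepsilon_t>0$ for all $t$. Since $A_0>0$ and $\mathcal H$ is dense, (5) shows that the loss strictly decreases at first. Hence $\|f_t\|\ge\|f^*\|-\varepsilon_t\ge c'$ for $t\ge1$. As $\|f_t\|\le A_t(\sup|\sigma(b)|+\ell_t)$, we obtain

$$1/A_t\le C'(1+\ell_t)\qquad(t\ge1).$$

Suppose that $\inf_t\varepsilon_t>0$. A single $g$ can then be used in (5) at all times, so $v\ge c'/(1+\ell)$ for $t\ge1$. It follows that

$$\mathcal L_1\ge\int_1^tv\,\dot\ell\ge c'\log\frac{1+\ell_t}{1+\ell_1}.$$

Thus $\ell$ is bounded. Then $v$ is bounded below, which contradicts $\int v^2<\infty$. So $\mathcal L_t\to0$.

For the rate, use (5) with $g=f^*$ if $f^*\in\mathcal H$, and use (6)–(7) under Assumption 3. In both cases $v\ge c'\varepsilon^2/(1+\ell)$ for large $t$. Hence $\dot\ell\le C'(1+\ell)\dot s$, and so $1+\ell\le C'\varepsilon^{-C'}$. Substituting back gives $-\dot{\mathcal L}\ge c'\mathcal L^{2+C'}$, which integrates to a polynomial rate. $\blacksquare$

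## Appendix E. Proof of Theorem 9

Since $\sigma'(h)h=\sigma(h)$, each neuron satisfies $a\dot a=\langle h,\dot h\rangle_{\mathcal H}$. Thus $M^2:=\mathbb E\|h\|_{\mathcal H}^2$ differs from $A^2$ by a constant.

By (4) with $b=0$, we have $\|f\|_{\mathcal H}\le\mathtt CAM$. Theorem 6 and Lemma 2(2) give $AM\ge cB\to\infty$. Hence $M/A\to1$, and $A^2\ge cB$ for large $t$.

The condition on $\beta$ is equivalent to $p>\mathtt C/\kappa$. Fix $\theta\in(0,\kappa)$ with $\mathtt C(1+\theta)/(\kappa-\theta)<p$. Apply Lemma 3 to $\psi=f-g$, where $g$ comes from Lemma 2(1) with accuracy $\theta\varepsilon$. For large $t$,

$$v_h\ge\frac{(\kappa-\theta)A\varepsilon^2}{\mathtt C(1+\theta)A^2+CB}.\tag{10}$$

We also have $|\dot A|\le v_a\le v^2/(2v_h)=\varepsilon^2\dot s/(2v_h)$. Therefore

$$\frac d{dt}\log\frac{A^2}B\le\left[\frac{\mathtt C(1+\theta)+CB/A^2}{\kappa-\theta}-p\right]\dot s.$$

The bracket is negative once $A^2/B$ exceeds a constant. So $A^2/B$ is bounded, and $A^2\asymp B$.

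Now (10) gives $-\dot{\mathcal L}\ge c'\varepsilon^4/B\ge c'\mathcal L^{2+p/2}$, whence $\mathcal L_t\le C't^{-\chi}$. Lemma 7 with $\rho=p$ gives the matching lower bound. Finally, $B_t\asymp t^{p\chi/2}=t^{1-\chi}$. $\blacksquare$

## Appendix F. Proof of Lemma 10

Put $w=u-Pu$, which also equals $h-Ph$. Since $P$ is self-adjoint,

$$\tfrac12\tfrac d{dt}Y^2=\mathbb E\langle\dot h,w\rangle_{\mathcal H}=-\langle r,F\rangle.$$

Every neuron has $\|u\|_{\mathcal H}\le\sqrt m\,\ell$. Hence

$$\mathbb E\big[|a|\,\|u\|_{\mathcal H}^2\big]\le\sqrt m\,A\ell^2.\tag{11}$$

Expand $\sigma(h(x'))$ around $h(x)$ and integrate against $P(x,dx')$. This gives the pointwise bound

$$|\sigma(h)-P\sigma(h)-\sigma'(h)w|\le\tfrac12\|\sigma''\|_\infty Vu.$$

Multiplying by $|a|$, averaging, and using Assumption 4 and (11) proves the first bound in (8).

Next, $\|w\|_\infty\le\|Vu\|_\infty^{1/2}\le C\delta^{1/2}\|u\|_{\mathcal H}$. By (4),

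$$\|\sigma'(h)w\|_{\mathcal H}\le C\|w\|_{\mathcal H}+C\delta^{1/2}\|u\|_{\mathcal H}^2.$$

Since $(I-P)^2\le I-P$, we have $\mathbb E\|w\|_{\mathcal H}^2\le Y^2$. Together with (11), this proves the second bound in (8).

Finally, $1/\sigma'$ is bounded and Lipschitz. By (3) and (4), each neuron satisfies

$$|a|\,|\langle r,g\rangle|=|\langle\dot h,g/\sigma'(h)\rangle_{\mathcal H}|\le C\|\dot h\|_{\mathcal H}\big(\|g\|_{\mathcal H}+\sqrt m\,\ell\,\|g\|_\infty\big).$$

Multiplying by $|a|$, averaging and applying Cauchy–Schwarz gives (9). $\blacksquare$

## Appendix G. Proof of Theorem 11

We divide training into windows on which the error falls by a factor $e^\tau$. The constant $\tau$ is chosen large first, and $\hat a$ is then chosen large in terms of $\tau$. Constants $c,C$ do not depend on $\tau$, whereas $c_\tau,C_\tau$ may. Put

$$T=\tau^{4/p},\quad K=e^{p\tau/4},\quad \eta_j=T^{-1}e^{-j\tau},\quad R_j=(A_0^2+\eta_j^{-p})^{1/2},\quad Z_j=\eta_j^{-p}/R_j.$$

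Then $Z_j\le R_j$ and $Z_{j+1}\ge K^2Z_j$.

For large $\tau$ we have $\eta_0<\min(\bar\varepsilon,\|f^*\|)$. Let $t_j$ be the first time at which $\varepsilon_t=\eta_j$. It is finite by Theorem 6. We prove by induction that

$$\ell_{t_j}\le KZ_j,\qquad A_{t_j}\ge A_0/2.\tag{12}$$

**Step 1: The initial phase.** On $[0,t_0]$ we have $B\le\tau^4$, and $s$ increases by at most $\log T$. While $\ell\le A_0/2$, we have $A\ge A_0/2$. So (6) and Grönwall's inequality give

$$\ell\le C\tau^4T^C/A_0\le\tau^C/A_0.$$

For large $\hat a$ this is less than $A_0/2$, so the bound holds on all of $[0,t_0]$. Also $Z_0\ge1/(2A_0)$, and $2\tau^C\le K$ for large $\tau$. This proves (12) for $j=0$.

By (6), $v\ge c_\tau A_0$ on this interval. Since $\int v^2\le1/2$, we get $t_0\le C_\tau A_0^{-2}$.

**Step 2: The nonlinear errors on a window.** Assume (12) for $j$, and let $t\in[t_j,t_{j+1}]$. Use the operator $P$ with $\delta=(T\eta_j)^{1/\beta}\le1$ throughout this window.

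By (7), $\ell\le e^{C\tau}KZ_j=C_\tau Z_j$. Hence $A\le A_0+\ell\le C_\tau R_j$. Since $R_j\ge A_0^\beta\,\eta_j^{-p(1-\beta)/2}$ and $R_j\ge A_0\ge1$,

$$\omega_j:=\sqrt m\,\frac{1+\eta_j^{(1-p)/2}}{R_j}\le2\sqrt m\,A_0^{-\beta}\le2\hat a^{-\beta}.$$

Substituting $\delta=T^{1/\beta}\eta_j^{1+p}$ gives

$$\sqrt m\,\delta^{3/2}A\ell^2\le C_\tau\omega_j\eta_j,\qquad \sqrt{m\delta}\,A\ell^2+\sqrt m\,\ell\,(1+T\eta_j\delta^{-1/2})\le C_\tau\omega_j\eta_j^{-p}.$$

Choose $\hat a$ so that $C_\tau\omega_j\le\tau^{-4}e^{-\tau}$ for all $j$. The two right-hand sides are then at most $\tau^{-4}\varepsilon$ and $\tau^{-4}B$, respectively. So (8) becomes

$$\|f-Pf-F\|\le C\tau^{-4}\varepsilon,\qquad \|F\|_{\mathcal H}\le CAY+C\tau^{-4}B.\tag{13}$$

Take $g_j$ from Lemma 2(1) with accuracy $T\eta_j$, and write $Pf=Pg_j+P(f-g_j)$. Since $\|f-g_j\|\le2T\eta_j$, Assumption 4 gives

$$\|Pf\|_{\mathcal H}\le C(T\eta_j)^{-p}\le C\tau^{-4}B,\qquad \|Pf\|_\infty\le1+CT\eta_j\delta^{-1/2}.\tag{14}$$

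By (7), $A>0$, so we may define $X=B/A$. Let $g$ come from Lemma 2(1) with accuracy $\kappa\varepsilon/4$. Applying (9) to $Pf$ and to $g$ yields

$$|\langle r,Pf\rangle|\le C\tau^{-4}vX,\qquad |\langle r,g\rangle|\le CvX.\tag{15}$$

**Step 3: Differential inequalities.** For large $\tau$, (13) shows that $\tilde f=Pf+F$ is within $\kappa\varepsilon/4$ of $f$, and hence within $2\varepsilon$ of $f^*$. Lemma 2(2), (13) and (14) give

$$cB\le\|\tilde f\|_{\mathcal H}\le CAY+C\tau^{-4}B.$$

Thus $B\le CAY$, so $Y>0$ and $\|\tilde f-g\|_{\mathcal H}\le CAY$. Apply Lemma 3 with $\psi=\tilde f-g$ and $\theta=\kappa/2$. We obtain

$$X\le CY,\qquad \varepsilon^2\le CvY,\qquad v\le CY\dot s,\tag{16}$$

where the last bound uses $v^2=\varepsilon^2\dot s$.

Write $f=r+(f^*-g)+g$. By Lemma 10, (13) and (15),

$$Y\dot Y\le-\tfrac34\varepsilon^2+|\langle r,g\rangle|+|\langle r,Pf\rangle|+C\tau^{-4}\varepsilon^2\le CvX.$$

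With (16), this gives

$$\dot Y\le CX\dot s.\tag{17}$$

Since $A\dot A=-\langle r,f\rangle$, the same estimates give the approximate conservation law

$$|A\dot A-Y\dot Y|\le|\langle r,Pf\rangle|+C\tau^{-4}\varepsilon^2\le C\tau^{-4}vY\le C\tau^{-4}Y^2\dot s.\tag{18}$$

**Step 4: Closing the induction.** Put $Z=Z_{j+1}$. At the start of the window, $Y\le\ell_{t_j}\le Z/K$. As long as $Y\le\tau^{5/4}Z$, integrating (18) over an $s$-interval of length at most $\tau$ gives

$$A^2\ge A_{t_j}^2+Y^2-C\tau^{-1/2}Z^2.\tag{19}$$

We claim that $X\le CZ$ during this period. If $Y\le Z$, this follows from (16). If $Y>Z$, then (12) and (19) give

$$A^2\ge\tfrac14A_0^2+\tfrac12Z^2\ge\tfrac18R_{j+1}^2,$$

and hence $X\le\sqrt8\,Z$. The last inequality in the display holds because either $A_0^2\ge R_{j+1}^2/2$ or $Z\ge R_{j+1}/2$.

Now (17) gives $Y\le C\tau Z<\tau^{5/4}Z$. By continuity, these bounds hold on the whole window. By (16),

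$$\ell_{t_{j+1}}\le Z/K+C\tau^2Z\le KZ.$$

It remains to bound $A$ at time $t_{j+1}$. If $A\ge R_{j+1}$, then $A\ge A_0$. Otherwise $X>Z$, so $Y\ge cZ$ by (16). Then (19) gives $A\ge A_{t_j}$ for large $\tau$. This proves (12) for $j+1$.

**Step 5: The length of a window.** From now on $\tau$ is fixed. By (16), $\dot s=v^2/\varepsilon^2\ge c\varepsilon^2/Y^2$. Hence

$$t_{j+1}-t_j\le C_\tau Z^2/\eta_{j+1}^2.$$

Conversely, (7) gives $\ell(A_0+\ell)\ge c\eta_{j+1}^{-p}$ at time $t_{j+1}$. So $\ell_{t_{j+1}}\ge cZ$, whereas $\ell_{t_j}\le Z/K$. Since $K$ is large, Cauchy–Schwarz and the energy identity give

$$cZ^2\le(\ell_{t_{j+1}}-\ell_{t_j})^2\le(t_{j+1}-t_j)\,\eta_j^2.$$

The numbers $Z_j^2/\eta_j^2$ grow geometrically, with ratios between $e^{2\tau}$ and $e^{(2+2p)\tau}$. Also $t_0\le C_\tau Z_0^2/\eta_0^2$ by Step 1. Summing over windows, we obtain for $t\ge t_1$

$$t\asymp\frac{\varepsilon_t^{-2-2p}}{A_0^2+\varepsilon_t^{-p}}\asymp\min\big\{A_0^{-2}\varepsilon_t^{-2/\beta},\ \varepsilon_t^{-2/\chi}\big\},$$

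with constants independent of $m$ and $A_0$. Solving for $\varepsilon_t^2$ proves the bound on the loss for $t\ge t_1$. For $t\le t_1\le C_\tau A_0^{-2}$, both the loss and the minimum in the theorem are of order one.

Finally, on the $j$th window we have $A\le C_\tau R_j$, and $A\ge cB/\ell\ge c_\tau R_j$ by (7). On $[0,t_0]$ we have $A\asymp A_0$. This proves the bound on $A_t$. $\blacksquare$

## Appendix H. Proof of Proposition 12

The second derivative of $x\mapsto(z\cdot\tilde x)_+$ is a measure of total variation at most $C|z|$. Its $k$th Fourier coefficient is therefore at most $C|z|/k^2$ in absolute value, for $k\ne0$.

With $\mathcal G$ as in Example 1, the initial NTK is

$$\mathbb E[(z\cdot\tilde x)_+(z\cdot\tilde x')_+]+(1+\cos(x-x'))\,\mathcal G(x,x').$$

The first term has eigenvalues $O(k^{-4})$. By Appendix B, the second has eigenvalues of order $(1+k^2)^{-1}$. The target has energy of order $k^{-2\beta}$ above frequency $k$. Its source exponent is thus $\beta$ for both kernels.

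Along the flow, $\mathbb E[|a||z|]\le C(1+\ell_t)^2$, where $\ell_t$ is the path length in parameter space. Hence

$$|\hat f_t(k)|\le C(1+\ell_t)^2/k^2.$$

In particular, $\varepsilon_t>0$. When $\varepsilon_t$ is small, choose $k=2^j$ with $2\varepsilon_t\le|\hat f^*(k)|\le4\varepsilon_t$. Then $k\asymp\varepsilon_t^{-1/\beta}$ and $|\hat f_t(k)|\ge\varepsilon_t$, so

$$(1+\ell_t)^2\ge c\,\varepsilon_t^{-(2-\beta)/\beta}.$$

Lemma 7 with $\rho=(2-\beta)/\beta$ gives $\xi=2\beta/(2+\beta)$. $\blacksquare$
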